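# Learn the Best Interaction: Global Optimality in General-Sum Interactive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the bi-level formulation of general-sum interactive inverse reinforcement learning. The existing guarantee is an $\mathcal O(1/\sqrt K)$ bound on the squared hypergradient. We develop a double-loop algorithm that instead approaches the **global** optimum. After $K$ single trajectories, its expected optimality gap is $\mathcal O(\sqrt{d/K}+\kappa)$ and its expected squared projected hypergradient is $\mathcal O(d/K+\kappa^2)$. Here $d$ is an effective dimension, equal to $1$ for linear rewards, and $\kappa$ is the squared error of the best model of the expert's reward. We prove that both terms of the gap are necessary. We also bound the running time, with an accuracy exponent that is optimal under Gap-ETH.

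## 1 Introduction

Inverse reinforcement learning (IRL) explains the behavior of an expert by a reward function (Ng & Russell, 2000; Ziebart et al., 2008). In interactive IRL the learner is also a player, so its decisions change the demonstrations from which it learns.

The paper *Learn from Interactions* (cited below as GSIIRL) formulates the general-sum case as a bi-level problem. The lower level fits the expert's reward by maximum likelihood. The upper level tunes the learner's reward parameter to maximize its return $F$. Theorem 2 of GSIIRL bounds the average of $E\|\nabla F\|^2$ over $K$ outer iterations by $\mathcal O(1/\sqrt K)$, and Mao et al. (2026) state the same rate. The constants in GSIIRL grow polynomially with the numbers of parameters, and its analysis does not account for sampling error in the demonstrations.

Since $F$ is not concave, a small hypergradient does not mean that the learner interacts well. A global guarantee faces two obstacles. The learner must predict how the expert would respond to parameters that were never played. It must then maximize a nonconcave function in high dimension.

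**Contribution.** We make four contributions.

1. We prove a global optimality gap of $\mathcal O(\sqrt{d/K}+\kappa)$, where $K$ counts single trajectories. For linear rewards and a correct model, this is $\mathcal O(1/\sqrt K)$ regardless of the numbers of parameters, states and actions.
2. For the same iterates, we improve the stationarity rate to $\mathcal O(d/K+\kappa^2)$. In finite games, $\kappa$ can be removed from both bounds for every bounded expert reward.
3. We give matching lower bounds in $K$ for both quantities, and in $d$ and $\kappa$ for the gap.
4. In finite games with $\kappa=0$, we reach gap $\epsilon$ in time $\exp(\mathcal O(d\epsilon^{-2/3}))$ times a polynomial. The exponent $2/3$ is optimal under Gap-ETH.

Our algorithm computes more between interactions than GSIIRL does, and its constants are exponential in the horizon. Theorems 1 and 3 show that costs of both kinds are unavoidable for a global guarantee.

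## 2 Related Work

**IRL and interactive IRL.** GSIIRL and Mao et al. (2026) are the closest works, and we adopt their model. Schlaginhaufen & Kamgarpour (2026) obtain fast rates for non-interactive IRL with linear rewards. Chen et al. (2023) give global guarantees in a different model, where a leader commits to a policy against a quantal follower. Their algorithms are computationally efficient for a myopic follower with linear function approximation.

**Bi-level optimization.** The optimal first-order complexity of stochastic bi-level optimization (Pan & Yang, 2026) concerns stationary points, as does the $\tilde{\mathcal O}(\epsilon^{-2})$ sample bound for bi-level reinforcement learning of Saxena et al. (2026). Kusaka et al. (2026) use IRL to estimate a hypergradient.

For decision-dependent data, Lin & Zrnic (2023) bound the global gap of a plug-in method. Their bound is linear in the misspecification distance, which here is of order $\sqrt\kappa$. It also depends on the number of model parameters and assumes that the fitted problem can be solved globally. By using the soft-optimal structure of the expert, we improve on all three points.

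**Debiasing.** Our estimator is a one-step correction with sample splitting (Bickel et al., 1993; Chernozhukov et al., 2018). Van der Laan et al. (2025) develop such corrections for inference on a fixed functional in IRL. Like them, we treat the log policy as a reward, which rests on reward shaping (Ng et al., 1999). El Khoury et al. (2026) debias hypergradients for conditional-moment lower levels. Our bound is finite-sample, uniform over both reward families, and holds together with two derivatives. The hidden-sign mixture in our lower bound for $\kappa$ is in the style of Balakrishnan et al. (2023).

**Approximation schemes.** Additive schemes for norm-bounded polynomials on the sphere appear in Barak et al. (2014) and Bakshi et al. (2024). Our search uses two known tools: the Gaussian shift behind the dual Sudakov inequality (Ledoux & Talagrand, 1991, §3.3), and the random-sign rounding of Nemirovski et al. (1999).

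## 3 Motivating Example

A robot meets a human and either passes on the left, waits, or passes on the right. Write these actions as $a_l=-1,0,1$, with true rewards $2/3,0,1$. The robot's reward model is $xa_l$ with $x\in[-1,1]$. The human's reward depends only on the human's action. Under the model of Section 4 with one step, the robot's return is
$$F(x)=\frac{e^x+\frac23e^{-x}}{e^x+1+e^{-x}}.$$
Since $F'(-1)<0$, the point $x=-1$ is a strict local maximizer, and projected gradient ascent stays there. Yet $F(-1)\approx0.53$, while $F(1)\approx0.73$. Stationarity is therefore insufficient even with one linear parameter.

## 4 Model and Problem Statement

**Markov game model.** The game has Borel spaces $S$ and $A=A_l\times A_e$, initial law $P_0$, transition kernel $P$, horizon $T$ and discount $\gamma\in(0,1)$. The learner's reward is $r_{ld}+r_{li}$ and the expert's reward is $r_e$. Policies are densities with respect to a probability measure $\nu$ on $A$.

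For a bounded reward $r=(r_t)_{t<T}$, set $V_T=0$ and
$$Q_t=r_t+\gamma PV_{t+1},\qquad V_t(s)=\ln\int e^{Q_t(s,a)}\nu(da),\qquad \pi^r_t=e^{Q_t-V_t}.\tag{1}$$
The joint policy is (1) applied to the sum of the players' rewards. This is the model under which the theorem of GSIIRL is proved (its Appendix A.2). Define
$$\mathcal V(r)=\int V_0\,dP_0,\qquad J(r;g)=E^{\pi^r}\Big[\sum_{t<T}\gamma^tg_t(s^t,a^t)\Big].$$

We write $x$ for the learner's parameter $\theta_l$ and $y$ for the expert's parameter $\theta_e$. They range over the unit balls $\Theta_l\subset\mathbb R^n$ and $\Theta_e\subset\mathbb R^m$. Given reward models $r_{ld}^x$ and $r_e^y$, put
$$r^{x,y}=r_{ld}^x+r_{li}+r_e^y,\qquad r^{x,\circ}=r_{ld}^x+r_{li}+r_e.$$

**Knowledge of the learner.** The learner knows the dynamics and can evaluate $r_{ld}$ and $r_{li}$. It does not know $r_e$. In one interaction, it chooses $x$ and observes one trajectory of $\pi^{r^{x,\circ}}$ started from $P_0$.

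**Goal of the learner.** The learner seeks a global solution of the problem below, together with the associated expert parameter.

## 5 Problem Formulation

**Lower level.** We use the expected discounted likelihood, normalized as in the proof of Lemma 1 of GSIIRL:
$$L(x,y)=-E^{\pi^{r^{x,\circ}}}\Big[\sum_{t<T}\gamma^t\ln\pi_t^{r^{x,y}}(a^t|s^t)\Big]+\frac\lambda2\|y\|^2.$$

**Upper level.** With $f(x,y)=J(r^{x,y};r_{ld}+r_{li})$, the problem is
$$F^*=\max_{x\in\Theta_l}F(x),\qquad F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\Theta_e}L(x,y).\tag{2}$$

A maximizer may lie on the boundary, so we measure stationarity by
$$\mathcal G(x)=\Pi_{\Theta_l}(x+\nabla F(x))-x,$$
where $\Pi$ is Euclidean projection. This equals $\nabla F(x)$ when the projection is inactive. Here $\nabla F$ is the total derivative, which includes the effect of $x$ on the law of the demonstrations.

## 6 Algorithm

Algorithm 1 works in epochs of doubling length. The inner loop solves a debiased lower-level problem (Section 6.1). The outer loop searches the resulting upper-level objective globally (Section 6.2). The quantities $d,\kappa$ and the constants $c,C$ are defined in Section 7.

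---

**Algorithm 1** Globally optimal interactive IRL

1. Set $x=0$ and $y=0$.
2. **For** $N=1,2,4,\dots$, perform lines 3–6.
3. Play $x_0=x$ for $2N$ interactions and split the trajectories into halves $D_1,D_2$. Set $\epsilon=\sqrt{d/N}$. If $\epsilon\ge1$, go to the next epoch.
4. Compute the pilot $\bar y=\mathrm{Search}(\Phi_0,\epsilon)$, with $\Phi_0$ as in (3).
5. Form $\hat L$, $\hat y$ and $\hat F$ by (4) and (5).
6. Set $x=\mathrm{Search}(\hat F,\epsilon)$ and $y=\hat y(x)$.

If a subroutine fails or exceeds its budget, the old parameters are kept.

---

### 6.1 Inner loop

**Lemma 1.** *$L(x,y)=\mathcal V(r^{x,y})-J(r^{x,\circ};r^{x,y})+\frac\lambda2\|y\|^2$.*

The only unknown term that depends on $y$ is $J(r^{x,\circ};r_e^y)$. We estimate it for all $(x,y)$ from data collected at $x_0$. First, the pilot $\bar y$ approximately maximizes the unregularized objective
$$\Phi_0(y)=\frac1N\sum_{\zeta\in D_1}\sum_{t<T}\gamma^tr_e^y(s^t,a^t)-\mathcal V(r^{x_0,y}).\tag{3}$$
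Let $\bar\pi=\pi^{r^{x_0,\bar y}}$. For a trajectory $\zeta$, define $W_{-1}=1$ and
$$W_t(r;\zeta)=\prod_{u\le t}\frac{\pi^r_u(a^u|s^u)}{\bar\pi_u(a^u|s^u)},\qquad \Xi(r;\zeta)=\sum_{t<T}\gamma^t(W_t-W_{t-1}).$$
Write $D\Xi(r;\zeta)[g]$ for the derivative in $r$ along $g$. The corrected estimate is
$$\hat J(x,y)=J(r^{x,\bar y};r_e^y)+\frac1N\sum_{\zeta\in D_2}D\Xi(r^{x,\bar y};\zeta)[r_e^y].\tag{4}$$
We then set
$$\hat L(x,y)=\mathcal V(r^{x,y})-\hat J(x,y)+\frac\lambda2\|y\|^2,\quad \hat y(x)=\arg\min_{y\in\Theta_e}\hat L(x,y),\quad \hat F(x)=f(x,\hat y(x)).\tag{5}$$
The inner loop computes $\hat y(x)$ by projected gradient descent, without new interactions.

**Lemma 2.** *Let $\Delta(x,y)=\hat J(x,y)-J(r^{x,\circ};r_e^y)$ and $\mathcal E=\sup_{x,y}(\|\nabla\Delta\|+\|\nabla^2\Delta\|)$. Under Assumption 1, for every $x_0$ and every $N>d$,*
$$E[\mathcal E^2]\le C(d/N+\kappa^2).$$

### 6.2 Outer loop

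Let $M,d\ge1$. Suppose we know a probability distribution $\hat\mu$ of matrices $0\preceq\Lambda\preceq I$ with $\operatorname{tr}\Lambda\le d$. It defines a seminorm
$$|v|=\Big(\int(v^\top\Lambda v)^2\,d\hat\mu\Big)^{1/4}\le\|v\|.$$
Call a $C^3$ function $\Phi$ on the unit ball *$(M,d)$-regular* if $\|\nabla\Phi\|\le M$, $\|\nabla^2\Phi\|\le M$, and
$$\big|D^3\Phi(x)[v_1,v_2,v_3]\big|\le M|v_1|\,|v_2|\,|v_3|.$$

The routine $\mathrm{Search}(\Phi,\epsilon)$ sets $\delta=c(\epsilon/M)^{1/3}$ and repeats the following trial, written for $\Phi/M$ in place of $\Phi$. A trial stops when one of its feasibility problems is not solved.

1. Draw $u\sim\mathcal N(0,\frac{\delta^2}{4d}I)$. Draw $\tau$ uniformly from the multiples of $\delta^3$ in $[0,1]$. Find $z$ in the ball with $|z-u|\le2\delta$. Put
$$H=\nabla^2\Phi(z)-\tau I,\qquad b(x)=\nabla\Phi(z)-\tau z+H(x-z).$$
2. Let $\mathcal C=\{v:|v|\le7\delta,\ \|v\|\le2\}$. Find and record $\bar x$ in the ball with
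$$|\bar x-z|\le4\delta,\qquad\max_{v\in\mathcal C}\langle b(\bar x),v\rangle\le35\delta^3.$$
3. Let $\rho=1-\|\bar x\|^2$, and stop if $\rho\le\delta^3$. Put $R=2I/\rho+16\bar x\bar x^\top/\rho^2$. Find $X\succeq0$ with
$$\operatorname{tr}X\le5,\quad\int(\operatorname{tr}\Lambda X)^2d\hat\mu\le(8\delta)^4,\quad\operatorname{tr}HX\ge-70\delta^3,\quad\operatorname{tr}RX\ge\tfrac12.$$
4. Choose an orthogonal $U$ that makes $U^\top X^{1/2}HX^{1/2}U$ diagonal. Set $v=X^{1/2}U\sigma$ for a uniform sign vector $\sigma$. Record the points where the line $\bar x+\mathbb Rv$ meets the unit sphere.

The pair $(u,\tau)$ guesses a maximizer and its multiplier. Step 2 solves the linearized optimality condition, and steps 3–4 restore complementary slackness. All the feasibility problems are convex. After the trials, Search runs projected gradient ascent from the best recorded point.

**Lemma 3.** *Let $\Phi$ be $(M,d)$-regular and $\epsilon\in(0,1)$. With $\exp(\mathcal O(d(M/\epsilon)^{2/3}))$ trials and ascent steps, Search returns with probability at least $1-\epsilon^2$ a point $x$ such that*
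$$\Phi(x)\ge\max\Phi-\epsilon,\qquad\|\Pi(x+\nabla\Phi(x))-x\|\le\epsilon.$$

## 7 Analytical Result

Write $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$.

**Assumption 1.** *The rewards and reward models are bounded by $B$. The maps $x\mapsto r_{ld}^x$ and $y\mapsto r_e^y$ are $C^4$ in the supremum norm. There are known measurable matrices $0\preceq\Lambda_l(s,a)\preceq I$ and $0\preceq\Lambda_e(s,a)\preceq I$, of trace at most $d$ with $d\ge1$, such that*
$$|D^jr_{ld}^x(s,a)[v_1,\dots,v_j]|\le B\prod_i\|v_i\|_{\Lambda_l(s,a)}\qquad(1\le j\le3),$$
$$|D^jr_e^y(s,a)[v_1,\dots,v_j]|\le B\prod_i\|v_i\|_{\Lambda_e(s,a)}\qquad(1\le j\le4).$$

The bounded $C^4$ models of GSIIRL satisfy this with identity matrices and $d=\max(n,m)$. Now suppose each model depends on its parameter only through the inner product with a known feature $\psi(s,a)$, where $\|\psi\|\le1$. Then we can take $\Lambda=\psi\psi^\top$ and $d=1$. This includes linear rewards.

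**Assumption 2.** *For some $\alpha\in(0,1]$ and all $x,y$, we have $\nabla_y^2L(x,y)\succeq\alpha I$ and $\|y^*(x)\|\le1-\alpha$.*

GSIIRL also relies on both properties: strong convexity in its Section 6.2, and an interior solution in its Lemma 2. For linear $r_e^y$, strong convexity holds for every $\lambda>0$. For general models, both properties hold when $\lambda\ge4BT$ (Appendix A.3).

Let $\mu$ be the law of $(t,s^t,a^t)$ when $t$ is uniform and all actions are drawn from $\nu$. The *misspecification* is
$$\kappa=\min_{y\in\Theta_e}\|r_e-r_e^y\|^2_{L^2(\mu)}.$$
The algorithm does not need to know $\kappa$. Positive constants $c,C$ depend only on $B,T,\gamma,\lambda,\alpha$.

### 7.1 Computational complexity

We count arithmetic operations and evaluations of the rewards, their derivatives and the matrices $\Lambda$.

Randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) is the following hypothesis. For some $\delta_0>0$, no bounded-error algorithm running in time $2^{o(n)}$ distinguishes satisfiable 3-CNF formulas on $n$ variables from those in which every assignment violates at least a $\delta_0$ fraction of the clauses.

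**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $S$ and $A$ are finite, and $\kappa=0$. Then Algorithm 1 reaches an expected gap of at most $\epsilon\in(0,1)$ in time*
$$\operatorname{poly}(n,m,|S|,|A|)\cdot\exp(Cd\epsilon^{-2/3}).$$
*Under randomized Gap-ETH, no algorithm replaces the last factor by $\exp(o(\epsilon^{-2/3}))$. This holds even when $d=T=1$, $B$ is an absolute constant, and $r_e$ is known.*

### 7.2 Convergence rate

Let $x(K),y(K)$ be the parameters in force after $K$ interactions. Expectations under known policies are treated as computable, as in GSIIRL.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For every $K\ge1$,*
$$E[F^*-F(x(K))]\le C\Big(\sqrt{\frac dK}+\kappa\Big),$$
$$E\|\mathcal G(x(K))\|^2+E\|y(K)-y^*(x(K))\|^2\le C\Big(\frac dK+\kappa^2\Big).$$

Averaging over the first $K$ iterates preserves the first bound and adds a factor $\ln(2K)$ to the term $d/K$ in the second.

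Smoothness of $F$ gives $\|\mathcal G(x)\|^2\le C(F^*-F(x))$, by (12) below. So for $\kappa=0$, the global bound alone implies an $\mathcal O(1/\sqrt K)$ stationarity guarantee of the earlier form. Section 3 shows that the converse fails.

**Corollary 2.1.** *Suppose in addition that both models are linear, with features of norm at most $B$, and that $\kappa=0$. Then the expected gap is at most $C/\sqrt K$ and $E\|\mathcal G(x(K))\|^2\le C/K$. In finite games, the second bound can be attained in polynomial time.*

**Corollary 2.2.** *Suppose Assumptions 1 and 2 hold and $S,A$ are finite. Fit the pilot over all functions $S\times A\to[-B,B]$. Then, whether or not $r_e$ belongs to the model, Theorem 2 holds without the $\kappa$ terms and with $d+|S||A|$ in place of $d$.*

### 7.3 Lower bounds

**Theorem 3.** *There are absolute constants $B,c,d_0$ with the following property. Consider any adaptive learner that knows everything except $r_e$, uses $K$ interactions, and outputs $\hat x$. In each case below there is a finite game satisfying Assumptions 1 and 2, with $\lambda=1$ and $\alpha=1/4$, on which the stated bound holds.*

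| Case | Parameters | Lower bound |
|---|---|---|
| (a) | linear models, $T=d=1$, $\kappa=0$ | $E[F^*-F(\hat x)]\ge c/\sqrt K$ and $E\Vert\mathcal G(\hat x)\Vert^2\ge c/K$ |
| (b) | $T=1$, $K\ge d\ge d_0$, $\kappa=0$ | $E[F^*-F(\hat x)]\ge c\sqrt{d/K}$ |
| (c) | $T=1$, $d\ge d_0$, $K\le e^{cd}$, $\kappa\le\kappa_0$ for a given $\kappa_0\in(0,1]$ | $E[F^*-F(\hat x)]\ge c\kappa_0$ |
| (d) | $T=d\ge d_0$, $\gamma=1-1/T$, $K\le e^{cT}$, $\kappa=0$ | $E[F^*-F(\hat x)]\ge c$ |

Thus $\sqrt{d/K}+\kappa$ is the minimax gap for $d\le K\le e^{cd}$, and $\sqrt{d/K}$ is minimax for all $K\ge d$ when $\kappa=0$. Case (d) shows that no algorithm achieves the global bound with a constant subexponential in $T$.

## 8 Conclusion

The bi-level problem of interactive IRL can be solved globally at the rate previously stated for its squared hypergradient. A debiased lower level estimates the whole objective from one played parameter, and a randomized search maximizes that estimate. The statistical rate is minimax, and the accuracy exponent of the running time is optimal under Gap-ETH.

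# A Appendix

## A.1 Notation

Matrix norms are operator norms, and $L^\infty$ denotes the supremum norm. Every reward below is bounded by some $C$, so (1) gives $c\le\pi^r_t\le C$.

Start from $(s,a)$ at time $t$ and draw all later actions from $\nu$. Let $\mu_{t,s,a}$ be the sum over $u=t,\dots,T-1$ of the laws of $(u,s^u,a^u)$. With $\mu_{T,s}=0$,
$$\mu_{t,s}:=\int\mu_{t,s,a}\,\nu(da),\qquad \mu_{t,s,a}=\delta_{(t,s,a)}+\int\mu_{t+1,s'}P(ds'|s,a),\qquad T\mu=\int\mu_{0,s}\,P_0(ds).\tag{6}$$
For a trajectory $\zeta$, let $\mu_\zeta$ be the probability measure proportional to $\sum_t(\mu_{t,s^t}+\mu_{t,s^t,a^t})$.

A functional $\Psi$ of the reward is *controlled by* a measure $\mu'$ if
$$|D^j\Psi(r)[h_1,\dots,h_j]|\le C\prod_i\|h_i\|_{L^{p_i}(\mu')}$$
for $1\le j\le5$ and all $p_i\in[1,\infty]$ with $\sum_i1/p_i\le1$.

## A.2 Fundamental results for the policy

**Lemma 4.** *The functionals $Q_t(s,a)$, $V_t(s)$ and $\mathcal V$ are controlled by $\mu_{t,s,a}$, $\mu_{t,s}$ and $\mu$, respectively. Both $W_t(\cdot;\zeta)$ and $\Xi(\cdot;\zeta)$ are controlled by $\mu_\zeta$.*

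*Proof.* For a probability mixture $\mu'=\int\mu_\omega\,d\omega$, Hölder's inequality gives
$$\int\prod_i\|h_i\|_{L^{p_i}(\mu_\omega)}\,d\omega\le\prod_i\|h_i\|_{L^{p_i}(\mu')}.\tag{7}$$
We use backward induction on $t$. Since $Q_t=r_t+\gamma PV_{t+1}$, the claim for $V_{t+1}$ gives the claim for $Q_t$ by (6) and (7).

Differentiating $V_t=\ln\int e^{Q_t}d\nu$ expresses $D^jV_t$ as a bounded number of products of integrals
$$\int\pi_t^r\prod_ID^{|I|}Q_t[h_i:i\in I]\,d\nu.$$
Each $h_i$ occurs exactly once in each product. As $\pi_t^r\le C$, (6) and (7) give the claim for $V_t$, and finally for $\mathcal V$.

Lastly, $W_t=\exp\sum_{u\le t}(Q_u-V_u-\ln\bar\pi_u)$ is bounded. Its derivatives are $W_t$ times sums of products of derivatives of $Q_u$ and $V_u$ along $\zeta$. This gives the claims for $W_t$ and $\Xi$. ∎

We record three more consequences of (1).

First, $\mathcal V$ is convex, because $Q\mapsto\ln\int e^Qd\nu$ is convex and monotone. Unrolling $DV_t=\int\pi_t^rDQ_t\,d\nu$ gives $D\mathcal V(r)[g]=J(r;g)$.

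Second, $\ln\pi_t^r=r_t+\gamma PV_{t+1}-V_t$. Taking expectations and telescoping gives, for all $r,r'$,
$$-J(r';\ln\pi^r)=\mathcal V(r)-J(r';r).\tag{8}$$

Third, backward induction shows that the soft functions of the reward $\ln\pi^r+h$ are $Q_t^{r+h}-V_t^r$ and $V_t^{r+h}-V_t^r$. Hence
$$\pi^{r+h}=\pi^{\ln\pi^r+h}.\tag{9}$$

## A.3 Proof of Lemma 1

Apply (8) with $r=r^{x,y}$ and $r'=r^{x,\circ}$. ∎

Differentiating and using the convexity of $\mathcal V$, we obtain
$$\begin{aligned}\nabla_yL&=J(r^{x,y};\nabla r_e^y)-J(r^{x,\circ};\nabla r_e^y)+\lambda y,\\ \nabla_y^2L&\succeq J(r^{x,y};\nabla^2r_e^y)-J(r^{x,\circ};\nabla^2r_e^y)+\lambda I.\end{aligned}\tag{10}$$
Thus $\nabla_y^2L\succeq(\lambda-2BT)I$. The optimality condition $\langle\nabla_yL,y^*\rangle\le0$ gives $\|y^*\|\le2BT/\lambda$. This justifies the remarks after Assumption 2.

## A.4 Proof of Lemma 3

For the trials we may assume $M=1$. Let $x^*$ be a maximizer. Then $\nabla\Phi(x^*)=\tau^*x^*$ for some $\tau^*\in[0,1]$, and $\tau^*=0$ unless $\|x^*\|=1$. Call a trial *good* if $|u-x^*|\le\delta$ and $0\le\tau^*-\tau\le\delta^3$.

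**Probability of a good trial.** If $G\succeq0$ and $\sigma$ is a standard Gaussian vector or a uniform sign vector, then
$$E(\sigma^\top G\sigma)^2\le(\operatorname{tr}G)^2+2\operatorname{tr}G^2\le3(\operatorname{tr}G)^2.$$
So $E|u|^4\le3\delta^4/16$ and $P(|u|\le\delta)\ge13/16$. Shifting the Gaussian density and using symmetry,
$$P(|u-x^*|\le\delta)=e^{-2d\|x^*\|^2/\delta^2}\,E\big[\mathbf 1_{|u|\le\delta}\cosh(4d\langle u,x^*\rangle/\delta^2)\big]\ge\tfrac{13}{16}e^{-2d/\delta^2}.$$
Independently, $\tau$ is suitable with probability at least $\delta^3/2$. We now fix a good trial.

**Steps 1 and 2.** The point $x^*$ is feasible in step 1, and any solution $z$ satisfies $|x^*-z|\le3\delta$. Put $\Psi(x)=\Phi(x)+\frac\tau2(1-\|x\|^2)$. Regularity gives, for $x$ in the ball,
$$|\langle\nabla\Psi(x)-b(x),v\rangle|\le\tfrac12|x-z|^2|v|.$$
Since $\|\nabla\Psi(x^*)\|\le\delta^3$, every $v\in\mathcal C$ satisfies
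$$|\langle b(x^*),v\rangle|\le2\delta^3+\tfrac12(3\delta)^2(7\delta)=33.5\,\delta^3.$$
Hence step 2 is feasible.

Suppose $\bar x+v$ lies in the ball and $|v|\le144\delta$. Then $v\in21\mathcal C$, so $\langle b(\bar x),v\rangle=\mathcal O(\delta^3)$. Integrating $\nabla\Psi$ along the segment yields
$$\Psi(\bar x+v)=\Psi(\bar x)+\tfrac12v^\top Hv+\mathcal O(\delta^3).\tag{11}$$
The vector $v^*=x^*-\bar x$ lies in $\mathcal C$, and
$$|v^{*\top}Hv^*|=|\langle b(x^*)-b(\bar x),v^*\rangle|\le68.5\,\delta^3.$$
Therefore $\Psi(\bar x)\ge\Psi(x^*)-\mathcal O(\delta^3)\ge\max\Phi-\mathcal O(\delta^3)$. If $\tau=0$ or $\rho\le\delta^3$, the recorded point $\bar x$ is already $\mathcal O(\delta^3)$-optimal for $\Phi$.

**Steps 3 and 4.** Otherwise $\|x^*\|=1$, so $\rho=2\langle\bar x,v^*\rangle+\|v^*\|^2$. Either $\|v^*\|^2\ge\rho/2$ or $\langle\bar x,v^*\rangle\ge\rho/4$. In both cases $v^{*\top}Rv^*\ge1$, so $v^*v^{*\top}$ is feasible in step 3.

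For any feasible $X$, the rounded vector $v$ has three properties.

- It always satisfies $v^\top Hv=\operatorname{tr}HX\ge-70\delta^3$.
- The variable $Z=v^\top Rv\ge0$ has $EZ\ge1/2$ and $EZ^2\le3(EZ)^2$. The Paley–Zygmund inequality gives $P(Z\ge1/4)\ge1/12$.
- We have $E|v|^4\le3(8\delta)^4$, so $P(|v|>24\delta)\le1/27$.

With probability at least $1/12-1/27>1/22$, both $Z\ge1/4$ and $|v|\le24\delta$ hold. Then $(6v)^\top R(6v)\ge9$, so $\|6v\|^2\ge2\rho$ or $|\langle\bar x,6v\rangle|\ge\rho/2$. In either case, one of $\bar x\pm6v$ has norm at least $1$.

Hence some recorded point $\bar x+tv$ with $|t|\le6$ lies on the sphere. There $\Phi=\Psi$, and (11) shows that this point is $\mathcal O(\delta^3)$-optimal.

With our choice of $\delta$, it follows that $\mathcal O(\delta^{-3}e^{2d/\delta^2}\ln(2/\epsilon))$ trials give an $\epsilon$-maximizer of the unscaled $\Phi$ with probability at least $1-\epsilon^2$.

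**Ascent.** If $\nabla\Phi$ is $M$-Lipschitz with $M\ge1$, the step $x^+=\Pi(x+\nabla\Phi(x)/M)$ satisfies
$$\Phi(x^+)-\Phi(x)\ge\frac1{2M}\|\Pi(x+\nabla\Phi(x))-x\|^2\tag{12}$$
(Beck, 2017, Lemma 10.4 and Theorem 10.9). So the stationarity condition is met within $2M/\epsilon+1$ steps, and the value never decreases. ∎

## A.5 Properties of the approximation errors

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_N$ be i.i.d., and let $w$ range over a subset of a Euclidean ball of radius $2$ about the origin. Suppose $|\varphi(w;\zeta)|\le C$ and*
$$|\varphi(w;\zeta)-\varphi(w';\zeta)|\le C\|w-w'\|_{\Gamma_\zeta},\qquad \Gamma_\zeta\succeq0,\quad\operatorname{tr}\Gamma_\zeta\le Cd.$$
*Then $E\sup_w|\frac1N\sum_i\varphi(w;\zeta_i)-E\varphi(w;\zeta)|^2\le Cd/N$.*

*Proof.* Let $Z_\pm$ be the suprema of the deviation and of its negative. Both have nonnegative mean.

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum. Let $g_i$ and $G_i$ be independent standard Gaussian scalars and vectors. Symmetrization followed by this comparison gives
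$$EZ_\pm\le\frac CN E\sup_w\sum_ig_i\varphi(w;\zeta_i)\le\frac CN E\sup_w\Big\langle\sum_i\Gamma_{\zeta_i}^{1/2}G_i,w\Big\rangle\le C\sqrt{\frac dN}.$$
Changing one $\zeta_i$ changes $Z_\pm$ by at most $C/N$. The Efron–Stein inequality then gives $\operatorname{Var}Z_\pm\le C/N$. The squared supremum in the statement is at most $Z_+^2+Z_-^2$. ∎

**Proof of Lemma 2.** Write $r^\circ=r^{x_0,\circ}$, $\pi^\circ=\pi^{r^\circ}$ and $\ell=\ln\pi^\circ-\ln\bar\pi$. Note that $|\ell|\le C$.

*Step 1: the pilot.* By (8),
$$\mathrm{KL}(y):=J\big(r^\circ;\ln\pi^\circ-\ln\pi^{r^{x_0,y}}\big)=\mathcal V(r^{x_0,y})-\mathcal V(r^\circ)-D\mathcal V(r^\circ)[r_e^y-r_e].$$
Taylor's theorem and Lemma 4 give $\min_y\mathrm{KL}(y)\le C\kappa$. Moreover, $E\Phi_0(y)+\mathrm{KL}(y)$ does not depend on $y$.

By Lemma 6 below, $\Phi_0$ is $(C,d)$-regular, so Lemma 3 applies. Outside an event of probability $\epsilon^2$,
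$$\mathrm{KL}(\bar y)\le C\kappa+\epsilon+2\sup_y|\Phi_0(y)-E\Phi_0(y)|.$$
Lemma 5, with $\Gamma_\zeta=\sum_t\Lambda_e(s^t,a^t)$, bounds the second moment of this supremum by $Cd/N$.

Since $\int\pi_t^\circ e^{-\ell_t}d\nu=1$, $|\ell|\le C$ and $\pi^\circ\ge c$,
$$\mathrm{KL}(\bar y)=J(r^\circ;\ell+e^{-\ell}-1)\ge c\|\ell\|^2_{L^2(\mu)}.$$
Using $\epsilon^2=d/N$, we conclude that
$$E\|\ell\|^4_{L^2(\mu)}\le C(d/N+\kappa^2).\tag{13}$$

*Step 2: the bias.* Condition on the pilot, which is independent of $D_2$. Put $h=r_{ld}^x-r_{ld}^{x_0}$. Applying (9) twice gives
$$\pi^{r^{x,\bar y}+\ell}=\pi^{\ln\bar\pi+h+\ell}=\pi^{\ln\pi^\circ+h}=\pi^{r^{x,\circ}}.$$
Hence $J(r^{x,\circ};r_e^y)=D\mathcal V(r^{x,\bar y}+\ell)[r_e^y]$. For $w=(x,y)$, define
$$\xi(w;\zeta)=D\Xi(r^{x,\bar y};\zeta)[r_e^y],\qquad\mathcal B(r)=\mathcal V(r)+E^{\pi^\circ}\Xi(r;\zeta)-\mathcal V(r+\ell).$$
Then
$$\Delta(w)=D\mathcal B(r^{x,\bar y})[r_e^y]+\Big(\frac1N\sum_{\zeta\in D_2}\xi(w;\zeta)-E^{\pi^\circ}\xi(w;\zeta)\Big).\tag{14}$$

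A change of measure gives $E^{\pi^\circ}W_t=E^{\pi^r}\exp(\ell_0+\dots+\ell_t)$, where each $\ell_u$ is evaluated along the trajectory. Therefore
$$E^{\pi^\circ}\Xi(r;\zeta)=J(r;\ell)+E^{\pi^r}\mathcal R(\zeta),$$
$$\mathcal R(\zeta)=\sum_t\gamma^t\big(e^{\ell_0+\dots+\ell_t}-e^{\ell_0+\dots+\ell_{t-1}}-\ell_t\big).$$
The linear terms in $\mathcal R$ cancel, so $|\mathcal R|\le C\sum_t\ell_t^2$. Expanding $\mathcal V(r+\ell)$ gives the exact identity
$$\mathcal B(r)=E^{\bar\pi}[W_{T-1}(r;\zeta)\mathcal R(\zeta)]-\int_0^1(1-u)\,D^2\mathcal V(r+u\ell)[\ell,\ell]\,du.$$
Differentiate this up to three times in $r$. Apply Lemma 4 with exponent $2$ for each $\ell$ and exponent $\infty$ for the other directions. Since $E^{\bar\pi}|\mathcal R|\le C\|\ell\|^2_{L^2(\mu)}$, we get
$$|D^j\mathcal B(r)[h_1,\dots,h_j]|\le C\|\ell\|^2_{L^2(\mu)}\prod_i\|h_i\|_\infty\qquad(j\le3).$$
By the chain rule, the gradient and Hessian of the first term of (14) have norm at most $C\|\ell\|^2_{L^2(\mu)}$.

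*Step 3: the fluctuation.* Let $\Gamma_\zeta=\int(\Lambda_l\oplus\Lambda_e)\,d\mu_\zeta$, which has trace at most $2d$. For $j\le3$, the derivative $D^j\xi[v_1,\dots,v_j]$ is a bounded number of derivatives of $\Xi$ applied to $r_e^y$ and to derivatives of the reward models.

Use Lemma 4 with exponent $2$ for the argument containing $v_1$ and exponent $\infty$ for the others. This gives
$$|D^j\xi(w;\zeta)[v_1,\dots,v_j]|\le C\|v_1\|_{\Gamma_\zeta}\prod_{i\ge2}\|v_i\|.$$
Consider the functions $(w,v)\mapsto D\xi[v]$ and $(w,v,v')\mapsto D^2\xi[v,v']$ for $\|v\|,\|v'\|\le1$. By symmetry of derivatives, both satisfy Lemma 5 with block-diagonal copies of $\Gamma_\zeta$.

The second term of (14) therefore contributes at most $Cd/N$ to $E\mathcal E^2$. Combining this with Step 2 and (13) proves the lemma. ∎

## A.6 Properties of the two optimization levels

**Lemma 6.** *Under Assumption 1, $\Phi_0$ is always $(C,d)$-regular. If Assumption 2 also holds and $\mathcal E\le\alpha^2/4$, then $\hat F$ is $(C,d)$-regular and, for all $x$,*
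$$\|\hat y(x)-y^*(x)\|+|\hat F(x)-F(x)|+\|\nabla\hat F(x)-\nabla F(x)\|\le C\mathcal E.$$

*Proof.* Let $\hat\mu=\frac12\mu+\frac1{2N}\sum_{\zeta\in D_2}\mu_\zeta$, and define $|v|$ from $\Lambda_l$ and $\hat\mu$. By Lemma 4 and (7), both $\mathcal V$ and the empirical average of $\Xi$ are controlled by $\hat\mu$. Hölder's inequality gives
$$\|D^jr_{ld}^x[v_1,\dots,v_j]\|_{L^{4/j}(\hat\mu)}\le B\prod_i|v_i|\qquad(j\le3).$$
In the chain rule, use these exponents for derivatives of $r_{ld}^x$ and exponent $\infty$ for all other arguments. The reciprocals sum to at most $3/4$. For $\Psi\in\{f,\nabla_yL,\nabla_y\hat L\}$, tested against a unit vector in the last two cases, we obtain
$$\big\|D^j\Psi[(v_1,v_1'),\dots,(v_j,v_j')]\big\|\le C\prod_i\big(|v_i|+\|v_i'\|\big)\qquad(1\le j\le3).\tag{15}$$
The same exponents, applied to derivatives of $r_e^y$ with the seminorm built from $\Lambda_e$ and $D_1$, show that $\Phi_0$ is regular.

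Now suppose $\mathcal E\le\alpha^2/4$. Lemma 1 gives $\nabla_y\hat L=\nabla_yL-\nabla_y\Delta$. So $\hat L$ is $\alpha/2$-strongly convex in $y$, and $\|\nabla_y\hat L(x,y^*)\|\le\mathcal E$. Strong convexity and the optimality of $\hat y$ give
$$\tfrac\alpha2\|\hat y-y^*\|^2\le\langle\nabla_y\hat L(x,y^*),y^*-\hat y\rangle.$$
Thus $\|\hat y-y^*\|\le2\mathcal E/\alpha\le\alpha/2$, and $\hat y$ is interior. The bound on $|\hat F-F|$ follows from (15).

By the implicit function theorem,
$$\nabla\hat F=\nabla_xf-\nabla^2_{xy}\hat L\,[\nabla_y^2\hat L]^{-1}\nabla_yf\quad\text{at }(x,\hat y(x)).$$
The same formula holds for $F$ with $L$ and $y^*$. All factors are bounded by $C$. Corresponding factors differ by at most $C\mathcal E$, by (15) and the definition of $\mathcal E$. This proves the gradient bound.

Finally, differentiate $\nabla_y\hat L(x,\hat y(x))=0$ up to three times. The highest derivative of $\hat y$ is multiplied by $\nabla^2_y\hat L$, whose inverse has norm at most $2/\alpha$. Induction with (15) gives
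$$\|D^j\hat y[v_1,\dots,v_j]\|\le C\prod_i|v_i|\qquad(j\le3).$$
The chain rule for $f(x,\hat y(x))$ now gives the regularity of $\hat F$. ∎

The last argument also applies to $y^*$. Hence $F$, $\nabla F$ and $\nabla^2F$ are bounded by $C$.

## A.7 Proof of Theorem 2

Consider an epoch with $N>d$, condition on the past, and let $(x,y)$ be its output. Suppose that $\mathcal E\le\alpha^2/4$ and that the search in line 6 succeeds. Lemmas 3 and 6 and the nonexpansiveness of projection give
$$F^*-F(x)\le\epsilon+C\mathcal E,\qquad\|\mathcal G(x)\|\le\epsilon+C\mathcal E,\qquad\|y-y^*(x)\|\le C\mathcal E.$$
The complementary event has probability at most $16E[\mathcal E^2]/\alpha^4+\epsilon^2$. On that event, all three quantities are at most $C$. By Lemma 2, each therefore has second moment at most $C(d/N+\kappa^2)$.

This epoch ends after $4N-2$ interactions, and the next ends after $8N-2$. So the parameters in force at time $K\ge2$ come from an epoch with $N\ge K/8$. If $K\le8d$, the theorem holds by boundedness. Otherwise $N>d$, and the second-moment bound applies. Jensen's inequality gives the bound on the expected gap. ∎

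### A.7.1 Proofs of the corollaries

For Corollary 2.1, take $d=1$ and $\kappa=0$. If only stationarity is needed, omit the random trials. The function $\Phi_0$ is concave, so projected gradient ascent finds the pilot in polynomial time. By (12), ascent on $\hat F$ reaches an $\epsilon$-stationary point in $C/\epsilon^2$ steps. Each step takes polynomial time by Appendix A.8. The bound on $\mathcal G$ uses nothing else about the search.

For Corollary 2.2, Steps 2 and 3 of the proof of Lemma 2, and the part of Lemma 6 about $\hat F$, use only that the pilot reward is bounded by $B$. In Step 1, the minimum of $\mathrm{KL}$ is now zero.

Let $\hat o$ be the empirical vector of discounted state-action counts. The uniform deviation of $\Phi_0$ is at most $B\|\hat o-E\hat o\|_1$, and
$$E\|\hat o-E\hat o\|_1^2\le|S||A|\,E\|\hat o-E\hat o\|_2^2\le|S||A|T^2/N.$$
So (13) holds with right side $C(d+|S||A|)/N$, and the rest of the proof is unchanged. ∎

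## A.8 Proof of Theorem 1

**Upper bound.** In a finite game, $\hat\mu$ and all required derivatives of $f$, $\hat L$ and $\Phi_0$ are computed in polynomial time from (6) and by differentiating (1). On the event of Lemma 6, the inner loop converges linearly. So $\hat F$ and its first two derivatives can be computed to any inverse-polynomial accuracy in polynomial time.

The feasible sets in Search are bounded and convex, and they have polynomial-time weak separation oracles. For step 2, the oracle maximizes a linear function over the convex body $\mathcal C$.

In a good trial, the witnesses $x^*$ and $v^*v^{*\top}$ from Appendix A.4 satisfy every constraint with slack at least $\delta^4$, apart from membership in the ball or the semidefinite cone. Moving slightly inward shows that each set needed in that proof contains a ball of inverse-polynomial radius. The ellipsoid method finds a point of such a set in polynomial time (Grötschel et al., 1988). The slack also absorbs evaluation errors.

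By Lemma 3, an epoch therefore costs
$$\operatorname{poly}(n,m,|S|,|A|,N)\cdot\exp(Cd^{2/3}N^{1/3}),$$
which we take as its budget. For a target gap $\epsilon$, Theorem 2 requires $K=Cd/\epsilon^2$ interactions. This gives the stated time.

**Lower bound.** Fix $C^4$ piecewise polynomials $\varphi_0,\varphi_1:\mathbb R\to[0,1]$ with bounded derivatives such that:

- $\varphi_0=0$ on $(-\infty,-9/4]$ and $\varphi_0=1$ on $[-1,\infty)$;
- $\varphi_1=0$ on $[-3/4,3/4]$ and $\varphi_1(\pm1)=1$.

Given a 3-CNF formula on $n$ variables, represent a literal of variable $i$ by $\pm\sqrt n\,x_i$, according to its sign. A clause with literals $z_1,z_2,z_3$ contributes four states. Their functions $h_s(x)$ are
$$\varphi_1(z_1),\quad\varphi_1(z_2),\quad\varphi_1(z_3),\quad\varphi_0(z_1+z_2+z_3).$$
Take $T=1$, a uniform initial state, learner actions $a=\pm1$, and a single expert action. Set
$$r_{ld}=a,\qquad r_{ld}^x=n^{-3/2}h_s(x)\,a,\qquad r_{li}=r_e=r_e^y=0,\qquad\lambda=1.$$
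Each model depends on $x$ through one inner product, and its first three derivatives are bounded by an absolute constant. Both assumptions hold with $d=1$, and
$$F(x)=E_s\tanh\big(n^{-3/2}h_s(x)\big).$$

Let $\beta=\tanh(n^{-3/2})$. A satisfying assignment scaled by $1/\sqrt n$ gives $F=\beta$. If the signs of $x$ violate a clause, its three literals are nonpositive. Then either one lies in $[-3/4,0]$ or their sum is below $-9/4$. In both cases, one of the four functions vanishes.

Hence $F(x)\le\beta(1-p/4)$, where $p$ is the fraction of violated clauses. Take $\epsilon=\delta_0\beta/24$. On a satisfiable formula, Markov's inequality shows that the output has $p\le\delta_0/2$ with probability at least $2/3$. This decides the gap problem. Since $\epsilon^{-2/3}=\Theta(n)$, the faster running time would contradict Gap-ETH. ∎

## A.9 Proof of Theorem 3

In all instances $\nu$ is uniform and $r_{li}=0$. Actions $a_l,a_e$ are signs unless stated otherwise. The *null game* is the same game with $r_e=0$.

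For $|p|\le1$, let $y$ solve $\tanh y+y=p$, and set $g(p)=\tanh y$. Then $|y|\le0.53$, the function $g$ is odd, and $1/3\le g'\le1/2$.

**Case (a).** Use one state and
$$r_{ld}^x=xa_l,\qquad r_e^y=ya_e,\qquad r_{ld}=a_la_e,\qquad r_e=\omega\eta a_e,$$
where $\omega=\pm1$ and $\eta=1/(2\sqrt K)$. By (10), $F(x)=\omega\,g(\tanh\eta)\tanh x$.

Each interaction contributes at most $2\eta^2$ to the KL divergence between the two transcripts. Their total variation distance is thus at most $1/2$, by Pinsker's inequality. For one of the two signs, $P(\omega\hat x\le0)\ge1/4$. On this event, the gap and $|\mathcal G(\hat x)|=|F'(\hat x)|$ are both at least $c\eta$.

**A family of bumps.** Let $k=d-1$ and $q=\lfloor e^{k/64}\rfloor$. Hoeffding's inequality and a union bound give $u_1,\dots,u_q\in\{\pm k^{-1/2}\}^k$ with $\langle u_i,u_j\rangle\le1/4$ for $i\ne j$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0.8]$ and has $\chi(1)=1$. Put $\chi_j(x)=\chi(\langle x,u_j\rangle)$, and say that $x$ *activates* $j$ if $\chi_j(x)>0$. Since $\|u_i+u_j\|<1.6$, a point of the unit ball activates at most one index. Below, $x\in\mathbb R^k$, the hidden index $j^*$ is uniform, and $\Lambda_l,\Lambda_e$ are identity matrices.

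**Case (b).** Let $s$ be uniform on $\{\pm1\}^q$ and write $y=(y_0,y')\in\mathbb R\times\mathbb R^k$. Set $r_{ld}=a_la_e$ and
$$r_{ld}^x=a_l\sum_j\chi_j(x)s_j,\qquad r_e^y=y_0a_la_e+\eta a_e\sum_j\chi_j(y')s_j.$$
The true reward is $r_e=r_e^{(0,u_{j^*})}=\eta a_es_{j^*}$, so $\kappa=0$.

For $\eta$ below an absolute constant, (10) gives $\nabla_y^2L\succeq I/2$. The $y'$-gradient vanishes at $y'=0$. At $y=(y_0,0)$, the model mean of $a_la_e$ is $\tanh y_0$. Its true mean is $\tanh\eta\,\tanh\chi_{j^*}(x)$. Hence Assumption 2 holds and
$$F(x)=g\big(\tanh\eta\,\tanh\chi_{j^*}(x)\big).$$

The KL divergence of the transcript from that of the null game is at most $K\eta^2$. This also bounds its mutual information with $j^*$. Take $\eta=c\sqrt{d/K}$. Fano's inequality gives
$$P(\hat x\text{ activates }j^*)\le\frac{K\eta^2+\ln2}{\ln q}\le\frac12.$$
When $\hat x$ does not activate $j^*$, the gap is at least $c\eta$.

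**Case (c).** Let $a_l\in\{\pm1\}^q$. Let $s=(i,\sigma)$ be uniform on $\{1,\dots,4K^2\}\times\{\pm1\}$. Draw independent hidden signs $\omega_i$, and put $\omega(s)=\sigma\omega_i$ and $\eta=\sqrt{\kappa_0}/4$. Set $r_{ld}=a_e$ and
$$r_{ld}^x=\sum_j\chi_j(x)a_{l,j},\qquad r_e^y=ya_e,\qquad r_e=\ln\big(1+\eta\,\omega(s)(a_{l,j^*}-a_e)\big).$$
Since $|r_e|\le4\eta$, we have $\kappa\le\kappa_0$.

With $t=\tanh\chi_{j^*}(x)$, the density of the true policy relative to the null policy is
$$\frac{1+\eta\,\omega(s)(a_{l,j^*}-a_e)}{1+\eta\,\omega(s)t}.\tag{16}$$
Thus $E[a_e|s]=-\eta\omega(s)/(1+\eta\omega(s)t)$. The function $\omega(s)$ is exactly balanced over the states, so
$$F(x)=g\Big(\frac{\eta^2t}{1-\eta^2t^2}\Big).$$

Consider the event that no index $i$ repeats and that neither a played point nor $\hat x$ activates $j^*$. On this event $t=0$ throughout, and the product of the ratios (16) averages to $1$ over the hidden signs. The event therefore has the same average probability as in the null game.

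In the null game, the transcript is independent of $j^*$. So this probability is at least $1-\frac14-\frac{K+1}q\ge\frac12$. On the event, the gap is at least $c\eta^2$. Averaging over $j^*$ and the signs yields the required instance.

**Case (d).** Here $k=T-1$. The state records the time and the learner's past actions. At each time $t<k$, the only nonzero reward or reward model is
$$r_{ld}^x=a_l\sqrt k\sum_j\chi_j(x)u_{j,t},$$
where coordinates are indexed from $0$.

At the last step, the history is $s\in\{\pm1\}^k$. Let $S_j=\{s:\langle s,u_j\rangle\ge\sqrt k/2\}$. At this step set $r_{ld}^x=0$, $r_{ld}=a_e$, and
$$r_e^y=y_0a_e+ba_e-\ln\cosh b,\qquad b=\eta\sum_j\chi_j(y')\mathbf 1_{s\in S_j}.$$
Take $r_e=r_e^{(0,u_{j^*})}$, with $\eta$ a small absolute constant.

The true soft value at the last step is zero in every state. So the first $k$ learner actions are independent and have the same law as in the null game. If $x$ does not activate $j^*$, then $E\langle s,u_{j^*}\rangle\le\sqrt k/4$. If $x=u_{j^*}$, this mean is $\sqrt k\tanh1>3\sqrt k/4$. By Hoeffding's inequality, the probability $P_x(S_{j^*})$ is at most $e^{-k/32}$ in the first case and at least $1-e^{-k/32}$ in the second.

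As in case (b), $L$ is strongly convex and $y^*=(y_0,0)$, where
$$\gamma^k(\tanh y_0-p)+y_0=0,\qquad p=\tanh\eta\cdot P_x(S_{j^*}).$$
Since $\gamma^k\ge1/e$, we have $p/4\le y_0\le p$. So Assumption 2 holds, and $F(x)=\gamma^k\tanh y_0$ lies between $cp$ and $p$. For large $k$, any point that does not activate $j^*$ has gap at least $c$.

A transcript that never visits $S_{j^*}$ has the same probability as in the null game. Hence, averaged over $j^*$, the learner neither activates $j^*$ nor visits $S_{j^*}$ with probability at least
$$1-\frac{K+1}q-Ke^{-k/32}\ge\frac12.$$
This completes the proof. ∎

## A.10 Limitation

The results concern the soft joint policy (1) with known dynamics, and they do not cover arbitrary Nash equilibria. We have not optimized the dependence of $C$ on the horizon, and we report no experiments.

The hard instances of Theorem 1 have three uniformly bounded derivatives in $x$, which is all that Assumption 1 and the upper bound require. We do not claim that the exponent $2/3$ is optimal for smoother subclasses such as linear rewards.
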